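# Finite-Time Blow-Up and a Sharp Curvature Condition for a Projection Neural Network Started from Negative Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract:** The projection neural network for convex programs and variational inequalities is known to converge when its primal variables and inequality multipliers start nonnegative. This paper studies how far that restriction can be removed, assuming a continuously differentiable strictly monotone mapping, twice continuously differentiable concave constraints $g_i\ge0$, and a Karush-Kuhn-Tucker point. Let $v_i$ denote the violation of $g_i$, and let $\lambda$ be positive, continuous and nondecreasing. We prove convergence from every initial state if $\|\nabla^2g_i\|\le(1+v_i)\lambda(\|x\|+v_i)$ and $\int_1^\infty d\tau/(\tau\lambda(\tau))=\infty$. For every such $\lambda$ with a finite integral, we construct problems obeying the same bound on which the network blows up in finite time. Blow-up also occurs for polynomial data. We give a strongly monotone variational inequality in five variables, with one quartic constraint, for which arbitrarily small negative multipliers drive suitable strictly feasible points to infinity without leaving the feasible set. This is impossible for quadratic constraints, and for convex programs whose only constraint besides $x\ge0$ is one polynomial inequality.

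**Key words:** Projection neural network, convex programming, variational inequality problem, global convergence, finite-time blow-up.

## 1. INTRODUCTION

Analog circuits for constrained optimization go back to Pyne (1956) and Kennedy and Chua (1988). A widely used family of models is built on the projection dynamics of Friesz *et al.* (1994). Applied to the Karush-Kuhn-Tucker (KKT) system of a problem with nonlinear constraints, it gives the extended projection neural network (Xia, 2004; Xia and Feng, 2005). Alipour *et al.* (2011) studied this network for convex programs and variational inequalities. Under a positive definiteness assumption, they showed convergence from the set $\Omega$ of states whose primal variables and inequality multipliers are nonnegative.

Several of their simulations start outside $\Omega$ and still converge. Moreover, the distance from a trajectory to $\Omega$ decays exponentially while the trajectory exists (Xia and Wang, 2000). One might therefore expect the restriction on the initial state to be unnecessary.

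Convergence from arbitrary states is known for gradient projection (Antipin, 1994; Bolte, 2003), and for strongly monotone Lipschitz mappings with a small step size (Davydov *et al.*, 2023). These results do not apply here, because the KKT mapping can lose monotonicity when a multiplier is negative. Xia *et al.* (2008) removed the restriction by designing a different network. To our knowledge, the existing convergence theorems for the original network with general nonlinear convex constraints all take the initial multipliers nonnegative.

In this paper we find the exact growth of constraint curvature, measured by the bound (3) below, up to which the restriction can be dropped. Theorem 1 proves convergence under an integral condition on this growth. Theorems 2 and 5 show that the condition cannot be weakened in either of its two arguments. Theorem 4 gives blow-up for polynomial data with a constraint of the least possible degree. Theorem 3 shows that this last example has no counterpart among convex programs of the same form. Our examples satisfy all the hypotheses of Alipour *et al.* except the one on the initial state, so they limit extensions of those theorems without contradicting them.

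Section 2 states the problems and assumptions, and Section 3 describes the network. Section 4 proves the convergence results and the first blow-up theorem. Section 5 constructs the variational inequalities. Section 6 gives worked examples, and Section 7 concludes.

## 2. Problem Formulation

Let $g=(g_1,\dots,g_m)$, $A\in\mathbb R^{r\times n}$ and $b\in\mathbb R^r$. We consider the convex program

$$\min f(x)\quad\text{s.t.}\quad g(x)\ge0,\quad Ax=b,\quad x\ge0,\tag{1}$$

and the variational inequality problem of finding a feasible $x^*$ such that

$$(x-x^*)^TF(x^*)\ge0\quad\text{for all feasible }x.\tag{2}$$

Problem (1) is the case $F=\nabla f$. Put $u=(x,y,z)$, $\Omega=\mathbb R^n_+\times\mathbb R^m_+\times\mathbb R^r$ and

$$H(u)=\big(F(x)-\nabla g(x)^Ty-A^Tz,\ \ g(x),\ \ Ax-b\big).$$

A KKT point is a point $u^*\in\Omega$ with $(u-u^*)^TH(u^*)\ge0$ for all $u\in\Omega$. Its component $x^*$ solves (2). The following assumption is in force throughout.

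**(A)** $F$ is $C^1$, monotone on $\mathbb R^n$ and strictly monotone on $\mathbb R^n_+$. Each $g_i$ is $C^2$ and concave on $\mathbb R^n$. A KKT point exists.

We write $\alpha^+=\max\{\alpha,0\}$, taken componentwise for vectors, and $v_i(x)=(-g_i(x))^+$. Unmarked norms are Euclidean or spectral. The letter $C$ denotes constants that may depend on the problem and on the initial state.

**Definition 1:**
A *gauge* is a continuous nondecreasing function $\lambda:[0,\infty)\to(0,\infty)$. It is *slow* if

$$\int_1^\infty\frac{d\tau}{\tau\lambda(\tau)}=\infty,$$

and *fast* otherwise.

This is the classical integral test for the continuation of solutions (Wintner, 1945). Constants and $\log(e+\tau)$ are slow, while $\log^{1+\varepsilon}(e+\tau)$ is fast for $\varepsilon>0$.

**Definition 2:**
The constraint $g_i$ is *$\lambda$-controlled* if

$$\|\nabla^2g_i(x)\|\le(1+v_i(x))\,\lambda\big(\|x\|+v_i(x)\big)\quad\text{for all }x\in\mathbb R^n.\tag{3}$$

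**Lemma 1:**
Let $g_i$ be a concave polynomial. Then

$$\|\nabla^2g_i(x)\|+|x^T\nabla g_i(x)|\le C(1+v_i(x)+\|x\|).$$

If $g_i$ is also bounded above, then $\|\nabla^2g_i(x)\|\le C(1+v_i(x))$.

**Proof:**
Let $\phi\ge0$ be a convex polynomial. On $[0,1]$, the polynomial $\tau\mapsto\phi(\tau x)$ takes values in $[0,\phi(0)+\phi(x)]$. All norms on polynomials of bounded degree are equivalent, so

$$\phi(2x)+|x^T\nabla\phi(x)|\le C(1+\phi(x)).$$

For $\|w\|\le1$, convexity now gives

$$0\le\phi(x+w)\le\tfrac12\phi(2x)+\tfrac12\phi(2w)\le C(1+\phi(x)).$$

Equivalence of norms for polynomials in $w$ yields $\|\nabla^2\phi(x)\|\le C(1+\phi(x))$. For the first claim take $\phi=g_i(0)+x^T\nabla g_i(0)-g_i$. For the second take $\phi=\sup g_i-g_i$. ∎

## 3. Neural Network Model

Let $P$ be the projection onto $\Omega$. The network is $\dot u=-u+P(u-H(u))$, that is,

$$\frac d{dt}\begin{pmatrix}x\\y\\z\end{pmatrix}=\begin{pmatrix}-x+(x-F(x)+\nabla g(x)^Ty+A^Tz)^+\\-y+(y-g(x))^+\\b-Ax\end{pmatrix}.\tag{4}$$

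This is model (17) of Alipour *et al.* (2011), and their model (7) when $F=\nabla f$. Its equilibria are the KKT points.

The right-hand side is locally Lipschitz. Hence each $u_0\in\mathbb R^{n+m+r}$ has a unique trajectory on a maximal interval $[0,T)$. We say that the trajectory *blows up* if $T<\infty$, in which case $\|u(t)\|\to\infty$ as $t\to T$. We say that it *converges* if $T=\infty$ and $u(t)$ tends to a KKT point.

Write $a_i=(-y_i)^+$ for the negative part of the $i$th multiplier. The index is dropped when $m=1$.

**Lemma 2:**
Along every trajectory the following hold.

i) $x(t)\ge e^{-t}x(0)$, $y(t)\ge e^{-t}y(0)$ and $v_i\le|\dot y_i|$.

ii) Once $a_i$ vanishes, it stays zero. While it is positive, $\dot a_i=-\max\{a_i,v_i\}$. Consequently,

$$a_i(t)\le a_i(0)e^{-t},\qquad\int_0^Ta_i(1+v_i)\,dt\le a_i(0)+\tfrac12a_i(0)^2.\tag{5}$$

**Proof:**
We have $\dot x\ge-x$ and $\dot y_i=\max\{-y_i,-g_i(x)\}$. These give everything except the integral bound. That bound follows from $a_i(1+v_i)\le-(1+a_i)\dot a_i$. ∎

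## 4. Analysis of the Network Dynamics from Arbitrary Initial States

Fix a KKT point $u^*$. Put $H^*=H(u^*)$, $q=u-H(u)$ and $p=Pq$, so that $\dot u=p-u$. Define

$$\begin{aligned}
B_i(x)&=g_i(x)-g_i(x^*)-(x-x^*)^T\nabla g_i(x),\\
D(u)&=(H(u)-H^*)^T(u-u^*)+\sum_ia_iB_i(x),\\
\Psi(q)&=\tfrac12\|Pq\|^2-q^Tu^*+\tfrac12\|u^*\|^2,\\
E(u)&=\Psi(u-H(u))+D(u),\\
N(u)&=\max\{E(u),\tfrac12\|u-u^*\|^2\}.
\end{aligned}$$

Alipour *et al.* use the regularized gap function of Fukushima (1992) plus $\frac12\|u-u^*\|^2$. Our $E$ is their function with $(u-u^*)^TH^*$ subtracted and $\sum_ia_iB_i$ added. These corrections make it nonnegative on the whole space. Finally, put

$$\beta(t)=\sum_ia_i(t)\,\|\nabla^2g_i(x(t))\|.$$

**Lemma 3:**
The functions $E$ and $N$ are locally Lipschitz and vanish at $u^*$. At every state,

$$D\ge(F(x)-F(x^*))^T(x-x^*)\ge0,\qquad E\ge\tfrac12\|p-u^*\|^2,\qquad\|\dot u\|\le2\sqrt{2N}.\tag{6}$$

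Along every trajectory, for almost every $t$,

$$\dot E\le-D+4\beta N,\qquad\dot N\le\beta\,\|\dot x+x-x^*\|\,\|\dot x\|\le4\beta N.\tag{7}$$

**Proof:**
Local Lipschitz continuity follows from (A). Concavity gives $B_i\ge0$ and

$$B_i^*:=g_i(x^*)-g_i(x)+(x-x^*)^T\nabla g_i(x^*)\ge0.$$

Expanding $H$, we find

$$D=(F(x)-F(x^*))^T(x-x^*)+\sum_iy_i^+B_i+\sum_iy_i^*B_i^*,$$

which proves the first part of (6). Next,

$$\Psi(q)=\tfrac12\|p-u^*\|^2+(p-q)^Tu^*.$$

The last term is nonnegative. It vanishes at $u=u^*$, because $(p-q)^Tp=0$. Hence $E(u^*)=N(u^*)=0$, and both $\|p-u^*\|$ and $\|u-u^*\|$ are at most $\sqrt{2N}$. This proves (6).

The function $\Psi$ is $C^1$, with gradient $p-u^*$. Write $\dot H=\frac d{dt}H(u(t))$. Using $\dot u=p-u$ and $\dot u+H=p-q$, we obtain

$$\begin{aligned}\frac d{dt}\big[\Psi+(H-H^*)^T(u-u^*)\big]={}&(p-u^*)^T(p-q)-(p-u^*)^TH^*\\&-(H-H^*)^T(u-u^*)-\dot u^T\dot H.\end{aligned}$$

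The first term equals $-(p-q)^Tu^*\le0$. The second is nonpositive because $p\in\Omega$. For the last term, the skew-symmetric blocks of $\nabla H$ cancel, so

$$\dot u^T\dot H=\dot x^T\Big(\nabla F-\sum_iy_i\nabla^2g_i\Big)\dot x\ge\sum_ia_i\,\dot x^T\nabla^2g_i\,\dot x.$$

Since $\dot a_i\le-a_i$ almost everywhere and $B_i\ge0$, we also have

$$\frac d{dt}(a_iB_i)\le-a_iB_i-a_i(x-x^*)^T\nabla^2g_i\,\dot x.$$

Adding these relations gives

$$\dot E\le-D-\sum_ia_i(\dot x+x-x^*)^T\nabla^2g_i\,\dot x\le-D+\beta\,\|\dot x+x-x^*\|\,\|\dot x\|.$$

The product of the two norms is at most $\|p-u^*\|\,\|\dot u\|\le4N$.

It remains to treat $N$ at times when $N=\frac12\|u-u^*\|^2$. At such times $\|p-u^*\|\le\|u-u^*\|$. So at almost every such time $\dot N=(u-u^*)^T(p-u)\le0$. ∎

**Lemma 4:**
For a trajectory of (4), the following are equivalent: (a) $\int_0^T\beta\,dt<\infty$; (b) it is bounded; (c) it converges.

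**Proof:**
By (7),

$$N(t_2)\le N(t_1)\exp\Big(4\int_{t_1}^{t_2}\beta\,dt\Big),\qquad t_1\le t_2.\tag{8}$$

Thus (a) implies (b). By (5), (b) implies (a), and clearly (c) implies (b).

Assume (a) and (b). Then $T=\infty$, both $u$ and $\dot u$ are uniformly continuous, and (7) gives $\int_0^\infty D\,dt<\infty$. We use Barbalat's lemma: a uniformly continuous function whose integral over $[0,\infty)$ converges tends to zero (Khalil, 2002). With (6), it gives $(F(x)-F(x^*))^T(x-x^*)\to0$.

By Lemma 2, the cluster points of $x(t)$ lie in $\mathbb R^n_+$. Strict monotonicity therefore gives $x(t)\to x^*$. Then $\dot z\to0$, and Barbalat's lemma gives $\dot x\to0$.

If $g_i(x^*)=0$, the bounds $-g_i(x)\le\dot y_i\le\max\{a_i,-g_i(x)\}$ show that $\dot y_i\to0$. If $g_i(x^*)>0$, the equation $\dot y_i=-\min\{y_i,g_i(x)\}$ forces $y_i\to0$, and again $\dot y_i\to0$.

So any cluster point $\bar u$ of the trajectory is a KKT point. Construct $N$ with $\bar u$ in place of $u^*$. It tends to zero along a sequence of times, and hence tends to zero by (8). Thus $u(t)\to\bar u$. ∎

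**Theorem 1:**
Assume (A), and let $u_0\in\mathbb R^{n+m+r}$. Suppose that there is a slow gauge $\lambda$ such that every constraint with $y_i(0)<0$ is $\lambda$-controlled. Then the trajectory of (4) from $u_0$ converges.

**Proof:**
Put $R=\|x^*\|+3\sqrt{2N+1}$. By Lemma 2 and (6), $\|x\|+v_i\le R$. Hence (3) and (7) give

$$\dot R\le2\beta R\le2R\lambda(R)\sum_ia_i(1+v_i).$$

By (5),

$$\int_{R(0)}^{R(t)}\frac{d\tau}{\tau\lambda(\tau)}\le\sum_i\big(2a_i(0)+a_i(0)^2\big).$$

Since $\lambda$ is slow, $R$ is bounded. Lemma 4 applies. ∎

**Corollary 1:**
Under (A), the network converges whenever $y(0)\ge0$, whatever the signs of $x(0)$. It converges from every initial state if each $g_i$ is of one of the following types:

i) a function with bounded Hessian, such as a quadratic;

ii) a polynomial that is bounded above;

iii) a constant minus a finite sum of exponentials of affine functions.

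**Proof:**
When $y(0)\ge0$, the hypothesis of Theorem 1 is empty. In each of the three cases, (3) holds with a constant gauge. For ii) this is Lemma 1. For iii), the Hessian is bounded by a multiple of the sum of exponentials, which is at most $C+v_i$. ∎

We now show that no fast gauge can be allowed in Theorem 1. For a fast gauge $\lambda$, put

$$\mu(\tau)=\min\{\lambda(\tau),\ \log^2(e+\tau)\}.\tag{9}$$

This is again a fast gauge, because $1/\mu$ is at most the sum of the two reciprocals. In particular, $\mu(\tau)\to\infty$.

**Theorem 2:**
For every fast gauge $\lambda$ there is a concave $g\in C^2(\mathbb R)$ with $|g''|\le v\,\lambda(v)$ and the following properties. The program

$$\min\tfrac12x^2\quad\text{s.t.}\quad g(x)\ge0,\quad x\ge0$$

has feasible set $[0,1]$ and satisfies (A) and Slater's condition. For every $y_0<0$ and all sufficiently large $x_0$, the trajectory from $(x_0,y_0)$ blows up.

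**Proof:**
Let $K(\tau)=\int_0^\tau\alpha\mu(\alpha)\,d\alpha$. Define $h(x)=x-1$ for $x\le1$, and continue $h$ to the right by

$$h'=\sqrt{1+2K(h)}.$$

By (9), $h'\le1+h\log(e+h)$ for $x\ge1$, so $h$ is finite on all of $\mathbb R$. It is $C^2$ and convex, with $h''=h^+\mu(h^+)$. Take $g=-h$. The curvature bound and Slater's condition hold, and $(0,0)$ is a KKT point.

We have $h''\to\infty$ and $2K(\tau)\ge\frac34\tau^2\mu(\tau/2)$. Since $\mu$ is fast, it follows that

$$h(x)\to\infty,\qquad\frac{h'(x)}x\to\infty,\qquad\int_1^\infty\frac h{h'}\,dx<\infty.\tag{10}$$

Here the integral equals $\int_0^\infty\tau\,d\tau/(1+2K(\tau))$.

Let $a_0=-y_0$. Choose $X\ge1$ so that $h(x)\ge a_0$ and $a_0h'(x)\ge4x$ for $x\ge X$, and so that $\int_X^\infty(h/h')\,dx\le a_0^2/16$. On the set where $x\ge X$ and $a_0/2\le a\le a_0$, the network satisfies

$$\dot x=ah'(x)-x\ge\frac{a_0}4h'(x)>0,\qquad-\dot a=h(x)\le\frac4{a_0}\,\frac{h(x)}{h'(x)}\,\dot x.$$

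A trajectory with $x_0\ge X$ can leave this set only through $a=a_0/2$. But the second inequality gives $a\ge\frac34a_0$ while it remains in the set. Thus $a\ge\frac34a_0$ on $[0,T)$. Since $a\le a_0e^{-t}$, we get $T\le\log(4/3)$. ∎

A concave polynomial that is unbounded above, such as $x_2-x_1^4$, need not be controlled by any slow gauge. For a convex program, a single constraint of this kind is nevertheless harmless.

**Theorem 3:**
Assume (A), with $F=\nabla f$, $m=1$, no equality constraints, and $g$ a polynomial. Then every trajectory of (4) converges.

**Proof:**
By Corollary 1, we may assume that $y<0$ on $[0,T)$. Put

$$M(t)=1+\max_{[0,t]}N,\qquad X(t)=\max_{[0,t]}\|x\|.$$

By Lemma 2 and (6), $v\le3\sqrt{M(t)}$ on $[0,t]$.

Following Antipin (1994), we use the energy $f+\frac12\|x\|^2$. The $x$-part of the componentwise identity $p_j(p_j-q_j)=0$ gives $(\dot x+x)^T(\dot x+\nabla f+a\nabla g)=0$. Equivalently,

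$$\|\dot x\|^2+\frac d{dt}\Big(f(x)+\tfrac12\|x\|^2\Big)=-x^T\nabla f-a\,x^T\nabla g-a\,\frac d{dt}g(x).$$

Convexity gives $-x^T\nabla f\le C\|x\|$ and $f\ge-C(1+\|x\|)$. By Lemma 1 and (5), the integral of the second term on the right is at most $C(1+X)$. Since $a$ decreases, integration by parts bounds the integral of the third by $C+a(0)\max_{[0,t]}v$. Therefore

$$\int_0^t\|\dot x\|^2+\tfrac12\|x(t)\|^2\le C\big(\sqrt{M(t)}+(1+t)X(t)\big).$$

The right-hand side is nondecreasing, so it also bounds $\frac12X(t)^2$. Solving for $X$ gives

$$X(t)^2+\int_0^t\|\dot x\|^2\le C(1+t)^2\sqrt{M(t)}.\tag{11}$$

By Lemma 1, (5) and (7),

$$\dot N\le Ca(1+v)N+Ce^{-t}\|x\|\big(1+\|x\|^2+\|\dot x\|^2\big).$$

By (11), the integral of the last term over $[j,j+1]\cap[0,t]$ is at most $Ce^{-j}(2+j)^3M(t)^{3/4}$. Sum over $j=0,1,\dots$ and apply Gronwall's inequality together with (5). This yields $M(t)\le CM(t)^{3/4}$. Hence $M$ is bounded, and Lemma 4 applies. ∎

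## 5. Blow-Up for Variational Inequality Problems

In this section $n=5$, $m=1$, and there are no equality constraints. Put

$$\xi=(x_1-x_2,\ x_3-x_4),\qquad\zeta=\tfrac14(x_1+x_2+x_3+x_4),\qquad s=x_5,$$

$$\rho=\|\xi\|,\qquad\ell=\sqrt{\rho^2+s^2},\qquad\sigma=\zeta^{1/5},\qquad J\xi=(-\xi_2,\xi_1).$$

The construction uses two standard devices: splitting a signed variable into two nonnegative ones, and an oscillator of Hopf type. The differences $\xi$ oscillate rapidly. A neuron can rise quickly but can fall only slowly, so the mean $\zeta$ accumulates the distance that $\xi$ travels. A larger $\zeta$ raises the frequency and, through $s$, the curvature of the constraint. A negative multiplier turns that curvature into negative damping, which sustains the oscillation.

Both examples have the form

$$F(x)=x+\big(k+c_1,\ k-c_1,\ k+c_2,\ k-c_2,\ s^5-\zeta\big),\qquad g(x)=1+\zeta-\psi(\ell).\tag{12}$$

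Here $k=k(\zeta)$ and $c=c(\xi,\zeta)\in\mathbb R^2$ are $C^1$ and vanish at the origin. The function $\psi\in C^2[0,\infty)$ is convex, with $\psi(0)=\psi'(0)=0$. Thus $g$ is $C^2$ and concave. Since $F(0)=0$ and $g(0)=1$, the origin is a KKT point and Slater's condition holds.

Write $\kappa(\ell)=\psi'(\ell)/\ell$. For $\theta\ge0$, let $S_\theta(\alpha)=\operatorname{sign}(\alpha)(|\alpha|-\theta)^+$, applied componentwise to vectors. For a direction $\hat x\in\mathbb R^5$, let $\hat\xi,\hat\zeta,\hat s$ be its linear coordinates as above.

**Lemma 5:**

i) Suppose that, at every point and in every direction,

$$Q:=4k'\hat\zeta^2+\hat\xi^T\big(\partial_\xi c\,\hat\xi+\partial_\zeta c\,\hat\zeta\big)\ge-\hat\zeta^2.$$

Then $\hat x^T\nabla F\,\hat x\ge\frac12\|\hat x\|^2$, and (A) holds.

ii) Let $y=-a<0$, $k\ge0$ and $w=a\kappa(\ell)\xi-c$. Then

$$\dot\xi=-\xi+S_{k+a/4}(w),\qquad\dot\zeta=-\zeta+\tfrac14\|S_{k+a/4}(w)\|_1,\qquad\dot s=-s+(\zeta-s^5+a\kappa s)^+.\tag{13}$$

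iii) Consider a set of such states on which $a\le1$, $\kappa=O(\sigma^2)$ and $0<\dot\sigma=O(\sigma^2)$. For large $\sigma$, the derivative of $s/\sigma$ is negative where $s/\sigma=2$ and positive where $s/\sigma=\frac12$.

**Proof:**
i) Differentiating (12) gives

$$\hat x^T\nabla F\,\hat x=\|\hat x\|^2+Q+5s^4\hat s^2-\hat\zeta\hat s.$$

Since $\|\hat x\|^2\ge4\hat\zeta^2+\hat s^2$, both $\hat\zeta^2$ and $|\hat\zeta\hat s|$ are at most $\frac14\|\hat x\|^2$.

ii) With $\theta=k+a/4$, the vector $x-F+y\nabla g$ equals

$$(w_1-\theta,\ -w_1-\theta,\ w_2-\theta,\ -w_2-\theta,\ \zeta-s^5+a\kappa s).$$

Take positive parts, and then differences and sums.

iii) At $s=2\sigma$ we have $\zeta-s^5+a\kappa s=-31\sigma^5+O(\sigma^3)<0$, so $\dot s<0<\dot\sigma$. At $s=\sigma/2$ we have $\dot s\ge\frac{31}{32}\sigma^5-\frac12\sigma>\frac12\dot\sigma$. ∎

**Theorem 4:**
Let $c=\zeta J\xi+\rho^2\xi$, and consider problem (2) with the polynomial data

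$$F(x)=x+(c_1,\,-c_1,\,c_2,\,-c_2,\ s^5-\zeta),\qquad g(x)=1+\zeta-\tfrac14(\rho^2+s^2)^2.$$

Then $F$ is strongly monotone on $\mathbb R^5$, and (A) holds. For every $\varepsilon\in(0,\frac14)$ there is a nonempty open set $U_\varepsilon\subset\mathbb R^5$ such that every trajectory with

$$x_0\in U_\varepsilon,\qquad-\tfrac14\le y_0\le-\varepsilon$$

blows up at a time $T<1$. Moreover, $x(t)>0$ and $g(x(t))>0$ on $[0,T)$, and $\|x(t)\|\to\infty$.

**Proof:**
This is (12) with $k=0$, $\psi=\ell^4/4$ and $\kappa=\ell^2$. Lemma 5 i) applies, because

$$Q\ge\rho^2\|\hat\xi\|^2-\rho\|\hat\xi\|\,|\hat\zeta|\ge-\tfrac14\hat\zeta^2.$$

Let $\delta=\sqrt\varepsilon/5$. For a sufficiently large $\sigma_0=\sigma_0(\varepsilon)$, put

$$U_\varepsilon=\{x>0:\ \sigma>\sigma_0,\ \ \tfrac12<s/\sigma<2,\ \ \delta<\rho/\sigma<2\}.$$

This open set contains $(\sigma^5+\frac\sigma2,\ \sigma^5-\frac\sigma2,\ \sigma^5,\ \sigma^5,\ \sigma)$ for $\sigma>\sigma_0$. We show that the trajectory cannot reach its boundary at a time $t\le1$. Positivity of $x$ is preserved by Lemma 2.

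On the closure of $U_\varepsilon$ we have $\kappa\le8\sigma^2$ and $g\ge1+\sigma^5-16\sigma^4>0$. So, up to a first contact with the boundary at a time $t\le1$,

$$a(t)=a(0)e^{-t}\in[\varepsilon/3,\ 1/4].$$

We have $w=-\zeta J\xi+\gamma\xi$, where $\gamma=a(\rho^2+s^2)-\rho^2$. The two summands are orthogonal, so $\zeta\rho\le\|w\|_1=O(\sigma^6)$. Also $\|S_{a/4}(w)-w\|_1\le1$. Hence (13) gives

$$\tfrac14\zeta\rho-\zeta-1\le\dot\zeta\le C\sigma^6,\qquad|\dot\rho-(\gamma-1)\rho|\le1.$$

For large $\sigma_0$, the first estimate implies

$$\frac\delta{25}\,\sigma^2\le\dot\sigma\le C\sigma^2.\tag{14}$$

This excludes the face $\sigma=\sigma_0$. Lemma 5 iii) excludes the faces $s/\sigma=\frac12$ and $s/\sigma=2$.

On the face $\rho=2\sigma$ we have $\gamma\le-2\sigma^2$, so $\dot\rho<0<\dot\sigma$. On the face $\rho=\delta\sigma$ we have $\gamma\ge(\varepsilon/12-\delta^2)\sigma^2\ge\delta^2\sigma^2$. There

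$$\frac{\dot\rho}\rho\ge\delta^2\sigma^2-2>C\sigma\ge\frac{\dot\sigma}\sigma.$$

On both faces the ratio $\rho/\sigma$ moves strictly inward, so neither can be a place of first contact.

Thus $x(t)\in U_\varepsilon$ and (14) holds for $t<\min\{T,1\}$. Integrating (14) gives $\min\{T,1\}\le25/(\delta\sigma_0)$, which is less than 1 for large $\sigma_0$. So $T<1$. Since $y$ is bounded, $\|x(t)\|\to\infty$. ∎

A concave polynomial of degree at most three on $\mathbb R^n$ is at most quadratic. By Corollary 1, the degree of $g$ in Theorem 4 is therefore the least possible. By Theorem 3, $F$ cannot be replaced by any gradient mapping satisfying (A).

Theorem 2 showed that (3) is sharp in its dependence on the violation. The next theorem shows that it is also sharp in its dependence on $\|x\|$.

**Theorem 5:**
For every fast gauge $\lambda$ there is a problem (2) of the form (12) that satisfies (A), with $F$ strongly monotone and

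$$\|\nabla^2g(x)\|\le\lambda(\|x\|)\quad\text{for all }x,$$

and with the following property. For $y_0=-1$ and all $x_0$ in a nonempty open set, the trajectory blows up while $x(t)$ remains strictly feasible.

**Proof:**
*The constraint.* Take $\mu$ from (9), and let $\psi''(\ell)=\frac12\mu(\ell/2)$. Then $\kappa$ is nondecreasing, and

$$\tfrac14\mu(\ell/4)\le\kappa(\ell)\le\psi''(\ell),\qquad0\le\kappa'(\ell)\le\psi''(\ell)/\ell.$$

In the variables $(\xi,s)$, the Hessian of $\psi(\ell)$ has eigenvalues $\psi''$ and $\kappa$. The map $x\mapsto(\xi,s)$ has norm $\sqrt2$. Hence

$$\|\nabla^2g(x)\|\le2\psi''(\sqrt2\,\|x\|)\le\lambda(\|x\|).$$

*The mapping.* For $\zeta>0$, the function $\kappa(\zeta^{1/5}/2)$ is positive and $C^1$, and its derivative tends to zero as $\zeta\to\infty$. We can therefore choose $k\in C^2(\mathbb R)$ with $k(0)=0$, $k'>0$, $|k''|\le1$ and

$$k'(\zeta)=\tfrac1{64}\kappa(\sigma/2)\quad\text{for all large }\zeta.$$

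For large $\zeta$,

$$k(\zeta)\ge\tfrac\zeta2\,k'(\zeta/2)\ge\tfrac\zeta{512}\,\mu\big((\zeta/2)^{1/5}/8\big).$$

Using (9) and the substitution $\tau=(\zeta/2)^{1/5}/8$, we obtain

$$\frac{k(\zeta)}\zeta\to\infty,\qquad k(\zeta)=O(\zeta\log^2\zeta),\qquad\int_1^\infty\frac{d\zeta}{k(\zeta)}<\infty.\tag{15}$$

Set $c=kJ\xi+(k'\rho^2+\rho^6)\xi$. Lemma 5 i) applies, because

$$Q\ge4k'\hat\zeta^2+(k'\rho^2+\rho^6)\|\hat\xi\|^2-(k'\rho+\rho^3)\|\hat\xi\|\,|\hat\zeta|\ge-\tfrac14\hat\zeta^2.$$

*The trajectory.* Let $d=\|S_1(\xi)\|$ be the distance from $\xi$ to the square $[-1,1]^2$, so that $d\le\rho\le d+\sqrt2$. For a sufficiently large $\sigma_0$, put

$$U=\{x>0:\ \sigma>\sigma_0,\ \ \tfrac12<s/\sigma<2,\ \ 1<d<\sqrt\sigma\}.$$

Start with $y_0=-1$ and with $x_0$ in the nonempty open subset of $U$ where $d>2$. We show that the trajectory cannot reach the boundary of $U$ at a time $t\le\frac15$.

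On the closure of $U$ we have $\kappa=O(\log^2\sigma)$ and $g\ge\sigma^5-O(\sigma^2\log^2\sigma)>0$. Up to a first contact at a time $t\le\frac15$, therefore, $a=e^{-t}\in[\frac12,1]$. Now

$$w=-kJ\xi+\gamma\xi,\qquad\gamma=a\kappa-k'\rho^2-\rho^6=O(\sigma^3).$$

The scalar function $S_k$ is odd, nondecreasing and 1-Lipschitz. Consequently,

$$S_{k+a/4}(w)=-kJS_1(\xi)+\gamma\,\Theta\xi+\eta,\tag{16}$$

where $\Theta$ is diagonal with entries in $[0,1]$, and $\|\eta\|\le1$. The first term has 1-norm between $kd$ and $2kd$. The other two are $O(\sigma^{7/2})$. By (13) and (15), for large $\sigma_0$,

$$k(\zeta)/5\le\dot\zeta\le\sigma\zeta.\tag{17}$$

This excludes the face $\sigma=\sigma_0$. With Lemma 5 iii), it also excludes both faces for $s/\sigma$.

The gradient of $d^2/2$ is $S_1(\xi)$, which is orthogonal to the first term of (16). Hence

$$d\,\dot d=\gamma\,S_1(\xi)^T\Theta\xi+S_1(\xi)^T(\eta-\xi).$$

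Both $S_1(\xi)^T\Theta\xi$ and $S_1(\xi)^T\xi$ are nonnegative.

On the face $d=\sqrt\sigma$ we have $\gamma\le\kappa-\sigma^3<0$, so $\dot d\le1$. By (15) and (17), $\frac d{dt}\sqrt\sigma>1$ there. This face is therefore excluded.

When $1\le d\le2$, we have $\rho<4$ and $k'\le\kappa(\ell)/64$. Thus $\gamma\ge\frac14\kappa-4^6\ge0$ for large $\sigma_0$, and so $\dot d>-5$. It follows that $d$ cannot fall from 2 to 1 by time $\frac15$.

Hence $x(t)\in U$ and (17) holds for $t<\min\{T,\frac15\}$. Integrating gives

$$\min\{T,\tfrac15\}\le5\int_{\sigma_0^5}^\infty\frac{d\zeta}{k(\zeta)}.$$

By (15), the right-hand side is less than $\frac15$ for large $\sigma_0$. So $T<\frac15$. ∎

## 6. Illustrative Examples

The following examples are verified analytically.

**Example 1:**
Example 1 of Alipour *et al.* (2011) has a strongly convex objective and linear and concave quadratic constraints. The point $(0.4,0.8)$ is a Slater point, so (A) holds. The authors simulate the network from points such as $x_0=(-3,-2)$, which their theorem does not cover. By Corollary 1, it converges from every initial state, including states with negative multipliers.

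**Example 2:**
For $\theta\ge2$, consider

$$\min\tfrac12x^2\quad\text{s.t.}\quad e-\exp(|x|^\theta)\ge0,\quad x\ge0.$$

The objective, feasible set and solution are the same for every $\theta$.

For $\theta=2$ we have $|g''|\le(e+v)(2+4\log(e+v))$. Theorem 1 gives convergence from every initial state.

For $\theta>2$, the function $h=-g$ satisfies (10), since $h/h'\le x^{1-\theta}/\theta$ for $x\ge1$. The last part of the proof of Theorem 2 gives blow-up for every $y_0<0$ and all sufficiently large $x_0$.

**Example 3:**
The program

$$\min\tfrac12(x-5)^2\quad\text{s.t.}\quad1-e^{x^4-1}\ge0,\quad x\ge0$$

has the KKT point $(x^*,y^*)=(1,1)$. Start the network at $(1,-1)$, which is the exact solution with the sign of its multiplier reversed. While $x\ge1$ and $\frac12\le a\le1$,

$$\dot x=5-x+4ax^3e^{x^4-1}\ge2ax^3e^{x^4-1},\qquad-\dot a\le e^{x^4-1}.$$

Hence $-2a\dot a\le\dot x/x^3$, which gives $a^2\ge\frac12$. The inequalities therefore persist on $[0,T)$. Since $a\le e^{-t}$, the trajectory blows up by time $\frac12\log2$.

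## 7. Conclusions

Under (A), the sign restriction on the initial primal variables can always be dropped. The restriction on the initial multipliers can be dropped for all problems with $\lambda$-controlled constraints if and only if $\int_1^\infty d\tau/(\tau\lambda(\tau))=\infty$.

For variational inequalities, blow-up already occurs with polynomial data and one quartic constraint, along trajectories whose primal part stays strictly feasible. Convex programs with one polynomial inequality and no equalities always converge. We have not settled whether this last statement extends to convex programs with equalities or with several polynomial inequalities.
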